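# Choosing Seeds Against Edge Uncertainty: A Bicriteria Approximation for the Linear Threshold and Weighted Cascade Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust influence maximization, a decision maker picks $k$ seeds, and an adversary who sees them then perturbs the edge weights within a budget. We give a randomized polynomial-time bicriteria approximation for this max-min problem on arbitrary directed graphs. It covers the linear threshold model, and the independent cascade model when the weights entering each node sum to at most one. The adversary's cost may be any sum of monotone per-edge costs, which includes edge deletions and Euclidean balls. The algorithm uses exactly $k$ seeds. For fixed $\varepsilon$, their worst-case influence under a budget $O(\log n\log\log n)$ times smaller is at least $1-1/\mathrm e-\varepsilon$ times the optimum under the full budget. For a ball, the radius shrinks by a factor $O(\sqrt{\log n\log\log n})$. Under the Unique Games Conjecture, the problem stays NP-hard if the budget shrinks by only a constant factor. For linear threshold on acyclic graphs, with costs convex in the logarithms of the weights, we also prove that the regularized worst-case influence is submodular in the seeds.

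## 1. Introduction

Kempe et al. (2003) showed that greedy seed selection achieves a ratio of $1-1/\mathrm e-\varepsilon$ for influence maximization (IM), in both the Linear Threshold Model (LTM) and the Independent Cascade Model (ICM). This guarantee takes the edge weights as known, although in practice they are estimated.

Yan (2020) considered two descriptions of the estimation error: a bounded number of edges may be absent, or the weight vector may lie anywhere in a Euclidean ball, as Gaussian errors suggest. In both cases the worst network depends on the seeds. That paper studies how to evaluate a given seed set. It also formulates the problem of choosing the seeds with the best worst case, and leaves it for future work. This is the problem we address.

Earlier methods for robust IM do not solve it. He & Kempe (2016) treat an explicit list $\Sigma$ of scenarios using $O(k\log|\Sigma|)$ seeds, whereas our adversary has exponentially or infinitely many choices. W. Chen et al. (2016) obtain a solution-dependent bound for intervals. R. Chen et al. (2017) and Kalimeris et al. (2019) compute distributions over seed sets, for explicit or low-dimensional families of scenarios. Nannicini et al. (2020) give a branch-and-cut method for budgeted uncertainty. Staib & Jegelka (2017) allow ellipsoids and other separable budgets, but on bipartite graphs and with a continuous allocation in place of a seed set.

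The closest techniques come from two other lines of work. For a *fixed* seed set, Babay et al. (2022) approximate the best edge deletions with $O(\log n)$ times the budget, provided that the expected number of live paths is polynomial. Feige et al. (2007) and Gupta et al. (2014) find $k$ demands that are approximately the most expensive to cover, the latter by rounding a dual solution. We also round a dual solution, which here is a flow from the seeds. The standard analysis of randomized rounding (Raghavan & Thompson, 1987) would lose a further factor of $\log n/\log\log n$. We show that influence flows are close enough to Markov chains to lose only $\log\log n$.

We say that an algorithm has *slack* $\alpha$ if its seeds face a budget $\alpha$ times smaller than the budget faced by the optimum. Table 1 lists the results.

*Table 1. Results for networks in which the weights entering each node sum to at most one. Here $\varepsilon>0$ is fixed, and UGC is the Unique Games Conjecture.*

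| Model | Uncertainty | Slack | Ratio |
|---|---|---|---|
| LTM, ICM | Any separable cost | $O(\log n\log\log n)$ | $1-1/\mathrm e-\varepsilon$ |
| LTM, ICM | Deletions or a ball | Any constant | $n^{-\delta}$ is NP-hard for some $\delta>0$, under UGC |
| LTM, acyclic | Separable, convex on the log scale | $O(1/\varepsilon)$ | $1-1/\mathrm e-\varepsilon$ |

The contributions are the following.

- We give what is, as far as we know, the first polynomial-time guarantee for this max-min problem on general graphs without extra seeds (Theorem 2). Its slack is within $O(\log\log n)$ of the bound of Babay et al. for evaluating a single seed set.
- We prove the congestion bound behind it, using an entropy estimate and a forward-backward martingale argument (Lemma 5).
- We show that some slack is necessary, and that under UGC it must grow with $n$ (Theorem 1).
- For LTM on acyclic graphs with costs convex on the log scale, we show that minimizing over the adversary preserves submodularity (Theorem 3).

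## 2. Problem Formulation

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, $m\ge1$ edges and rational weights $w_e\in(0,1]$. Throughout we assume

$$\sum_{e\text{ entering }v}w_e\le1\qquad\text{for all }v\in V.\tag{1}$$

In LTM this is part of the model. In ICM it is a restriction, satisfied by the weighted cascade weights $w_{uv}=1/d_{in}(v)$.

We use the live-edge description of Kempe et al. (2003). In ICM, each edge $e$ is live independently with probability $w_e$. In LTM, each node independently makes at most one entering edge live, choosing $e$ with probability $w_e$. The influence of $S$ is the expected number of nodes reachable from $S$ along live edges. In both models, a simple path is live with probability equal to the product of its weights.

The adversary chooses $z\in[0,1]^E$ and replaces $w_e$ by $z_ew_e$. Equivalently, each live edge $e$ is kept independently with probability $z_e$. Write $\sigma(S,z)$ for the resulting influence. The adversary pays a *separable cost* $c(z)=\sum_ec_e(z_e)$. Each $c_e:[0,1]\to[0,\infty]$ is nonincreasing, satisfies $c_e(1)=0$, and can be evaluated at rational points in polynomial time. For $B>0$ and $1\le k\le n$, define

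$$RI_B(S)=\inf_{c(z)\le B}\sigma(S,z),\qquad OPT_B=\max_{|S|=k}RI_B(S).$$

Note that $1\le OPT_B\le n$. An algorithm has *ratio $\varrho$ with slack $\alpha$* if it returns $k$ seeds $S$ with $RI_{B/\alpha}(S)\ge\varrho\,OPT_B$. For $\lambda>0$ we also use the regularized objective

$$g_\lambda(S)=\inf_z\big(\sigma(S,z)+\lambda c(z)\big).$$

### 2.1. Discrete Case

Take $c_e(z_e)=1$ whenever $z_e<1$. The adversary then deletes at most $B$ edges.

### 2.2. Continuous Case

Take $c_e(z_e)=w_e^2(1-z_e)^2$ and $B=R^2$. Raising a weight never helps the adversary, so $RI_B(S)$ is the least influence over all valid weight vectors within Euclidean distance $R$ of $w$. Slack $\alpha$ means radius $R/\sqrt\alpha$, and $g_\lambda$ is the regularized objective (5) of Yan (2020). Other choices of $c_e$ give $\ell_p$ balls, axis-parallel ellipsoids, boxes, and a budget combined with a box.

## 3. Complexity Analysis

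We first show why slack is needed. A proof of UGC has recently appeared (OpenAI, 2026); we keep it as an explicit hypothesis.

**Theorem 1.** *Consider LTM or ICM under (1), in the discrete or the continuous case, with $k=1$.*

1. *There are constants $\alpha>1$ and $\delta>0$ such that achieving ratio $n^{-\delta}$ with slack $\alpha$ is NP-hard.*
2. *Under UGC, this holds for every constant $\alpha\ge1$, with some $\delta=\delta(\alpha)>0$.*

*Proof of Theorem 1.* For a simple directed graph $H$ with terminals $s,t$, let $\mathrm{cut}_L(H)$ be the least number of edges that meet every $s$–$t$ path with at most $L$ edges. We use the following known gaps.

**Lemma 1.** *There are constants $L$ and $\gamma>1$ for which, given $H$ and an integer $b\ge1$, it is NP-hard to distinguish $\mathrm{cut}_L(H)\le b$ from $\mathrm{cut}_L(H)>\gamma b$ (Baier et al., 2010). Under UGC, for every constant $\gamma$ this holds with some constant $L$ (Lee, 2017, Theorem 1.3 and its directed edge version).*

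Fix a rational $\alpha\in[1,\gamma)$ and a constant $\theta\in(0,1)$ with $\alpha\le(1-\theta)^3\gamma$. Let $H$ have $N$ nodes. We may assume that $N$ is large, that $b\le N^2$, and that no edge enters $s$. Put $\eta=N^{-L-4}$ and $M=N^5\eta^{-L}$.

Give the edges of $H$ weight $\eta$, and join $t$ to $M$ new leaves by edges of weight $1$. Take $M$ copies of this graph that share only $s$. Add a disjoint star with center $s'$ and $MN^3$ edges of weight $1$. Condition (1) holds, and $n^\delta\le N$ for some constant $\delta>0$. Set $B=\alpha Mbu$, where $u=1$ in the discrete case and $u=\eta^2$ in the continuous case.

Call an edge *damaged* if $z_e<\theta$. A damaged edge costs at least $(1-\theta)^2u$, so budget $B$ damages at most $(1-\theta)\gamma Mb$ edges. Hence $RI_B(\{s'\})$ and $RI_{B/\alpha}(\{s'\})$ are both $\Theta(MN^3)$. Every node other than $s$ and $s'$ has influence at most $N+M$.

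Suppose $\mathrm{cut}_L(H)\le b$. Budget $B/\alpha$ pays for deleting the cut in every copy. Then $s$ reaches a given copy of $t$ with probability at most $\sum_{j>L}N^{j-1}\eta^j\le2N^L\eta^{L+1}$, so

$$RI_{B/\alpha}(\{s\})\le M(N+2MN^L\eta^{L+1})=3MN.$$

The algorithm must attain $OPT_B/N=\Omega(MN^2)$, so it returns $s'$.

Suppose $\mathrm{cut}_L(H)>\gamma b$. Under budget $B$, at least $\theta M$ copies have at most $\gamma b$ damaged edges. Each of them contains an undamaged $s$–$t$ path with at most $L$ edges. Thus

$$RI_B(\{s\})\ge\theta M\cdot(\theta\eta)^L\cdot\theta(M-\gamma b)=\Omega(MN^5).$$

The algorithm must attain $\Omega(MN^4)$, so it does not return $s'$. Its output therefore distinguishes the two cases. □

## 4. General Formulation: LP Rounding Algorithm

**Theorem 2.** *Consider LTM or ICM under (1), with any separable cost, and let $0<\varepsilon\le1/8$. There is a randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, that with probability at least $1-1/n$ returns $k$ seeds $S$ satisfying*

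$$RI_{B/\alpha}(S)\ge(1-1/\mathrm e-\varepsilon)\,OPT_B,\qquad\alpha=O\Big(\varepsilon^{-2}\log\frac n\varepsilon\,\log\frac{\log n}{\varepsilon}\Big).$$

We reduce all costs to weighted deletions, relax the problem to a flow LP, and round the LP.

### 4.1. Reduction to Deletions

Let $J=\lceil nm/\varepsilon\rceil$, and give each live edge an independent uniform label in $\{0,\dots,J-1\}$. Setting $z_e=j/J$ has the same effect as removing $e$ whenever its label is at least $j$.

For each edge $e$ and label $\ell$, round $c_e(\ell/J)$ up to an integer power of two, leaving $0$ and $\infty$ unchanged. A *slice* $r$ of $e$ is a maximal set of labels with the same rounded value. This value is its *price* $p_r$. We regard $r$ as a parallel copy of $e$ with weight $w_r=w_e|r|/J$, which is live when $e$ is live with a label in $r$. The set $\mathcal R$ of all slices has size at most $mJ$ and still satisfies (1).

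A *scenario* $\omega$ consists of the live slices and an independent uniformly random target node. Let $\mathcal P_\omega$ be the set of simple live paths that end at the target, including the path with no edges. Write $w(P)=\prod_{r\in P}w_r$. By (1), the paths of any one length that end at a given node have total weight at most $1$. Therefore

$$\mathbb E|\mathcal P_\omega|\le n.\tag{2}$$

For $X\subseteq\mathcal R$, let $p(X)=\sum_{r\in X}p_r$, and let $\rho(S,X)$ be $n$ times the probability that some path of $\mathcal P_\omega$ starts in $S$ and avoids $X$.

**Lemma 2.** *(a) For every $X$ there is $z$ with $c(z)\le p(X)$ and $\sigma(S,z)\le\rho(S,X)$. (b) For every $z$ there is $X$ with $p(X)\le4c(z)$ and $\rho(S,X)\le\sigma(S,z)+\varepsilon$.*

*Proof.* (a) Let $Jz_e$ be the least label in a slice of $e$ that belongs to $X$, with $z_e=1$ if there is none. This removes every label that $X$ removes, and $c_e(z_e)$ is at most the price of that slice.

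(b) Round each $z_e$ up to a multiple $z_e'$ of $1/J$. This raises the influence by at most $nm/J\le\varepsilon$. Put in $X$ every slice of $e$ that contains a label at least $Jz'_e$. For finite $c_e(z_e)$, the nonzero prices of these slices are distinct powers of two, each at most $2c_e(z_e)$. They sum to at most $4c_e(z_e)$. □

### 4.2. The Flow Relaxation

Fix capacities $a\in[0,\infty]^{\mathcal R}$ and fractional seeds $x\in[0,1]^V$. A flow assigns $f_{\omega P}\ge0$ to each $P\in\mathcal P_\omega$, and zero to all other paths. Put $\nu(P)=n\,\mathbb E_\omega f_{\omega P}$. Let $\nu(r)$ be the sum of $\nu(P)$ over paths through $r$, and let $\nu_s(r)$ be the same sum over paths that start at $s$. Define $\Phi_a(x)$ as the maximum of $\sum_P\nu(P)$ subject to

$$\sum_Pf_{\omega P}\le1,\qquad\sum_{P\text{ from }s}f_{\omega P}\le x_s\qquad\text{for all }\omega,s,\tag{3}$$

$$\nu(r)\le a_r,\qquad\nu_s(r)\le x_sa_r\qquad\text{for all }s\text{ and all }r\text{ with }a_r<\infty.\tag{4}$$

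A path lies in $\mathcal P_\omega$ with probability $w(P)/n$, so every feasible flow satisfies

$$\nu(P)\le w(P).\tag{5}$$

Dualizing (4) with multipliers $t_r$ and $t_{sr}$, which are zero when $a_r=\infty$, gives

$$\Phi_a(x)=\min_t\Big[\sum_{r:\,a_r<\infty}a_r\Big(t_r+\sum_sx_st_{sr}\Big)+n\,\mathbb E\,\varphi_\omega(x,t)\Big],\tag{6}$$

$$\varphi_\omega(x,t)=\max\Big\{\sum_sq_s(1-d_s)_+:\ 0\le q\le x,\ \sum_sq_s\le1\Big\}.$$

Here $d_s$ is the least length of a path of $\mathcal P_\omega$ from $s$ under the lengths $t_r+t_{sr}$, and is $\infty$ if there is no such path. We may restrict all multipliers to $[0,1]$.

Write $\Phi_a(S)$ for $\Phi_a(\mathbf 1_S)$. In this case the second constraint of (4) is redundant. We can then take $t_{sr}=0$ and $\varphi_\omega=(1-d_S)_+$, where $d_S=\min_{s\in S}d_s$.

Let $\kappa=\lceil\varepsilon^{-1}\ln(n^2/\varepsilon)\rceil$. The first bound below adapts the rounding of Babay et al. (2022).

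**Lemma 3.** *For every $S$ and every $\lambda>0$,*

$$\Phi_{\kappa\lambda p}(S)\ge(1-\varepsilon)\big(g_\lambda(S)-\varepsilon\big),\qquad\Phi_{\lambda p}(S)\le g_{4\lambda}(S)+\varepsilon.$$

*Proof.* Take $t$ optimal for $\Phi_{\kappa\lambda p}(S)$. Put each $r$ in $X$ independently with probability $1-\mathrm e^{-\kappa t_r}\le\kappa t_r$. A path of length $d$ avoids $X$ with probability $\mathrm e^{-\kappa d}$. Separating the cases $d_S<\varepsilon$ and $d_S\ge\varepsilon$, we see that some path of $\mathcal P_\omega$ from $S$ avoids $X$ with probability at most

$$\frac{(1-d_S)_+}{1-\varepsilon}+|\mathcal P_\omega|\,\mathrm e^{-\kappa\varepsilon}.$$

By Lemma 2(a) and (2),

$$g_\lambda(S)\le\mathbb E[\rho(S,X)+\lambda p(X)]\le\frac{\Phi_{\kappa\lambda p}(S)}{1-\varepsilon}+\varepsilon.$$

For the second bound, take any $z$ of finite cost, take $X$ from Lemma 2(b), and use $t=\mathbf 1_X$ in (6). □

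Let $\tilde\Phi$ be the same program for the empirical distribution of $T$ independent scenarios.

**Lemma 4.** *For some $T=\mathrm{poly}(n,m,1/\varepsilon)$, with probability at least $1-1/(2n)$ we have $|\tilde\Phi_a(x)-\Phi_a(x)|\le\varepsilon$ for all $a$ and $x$.*

*Proof.* Formula (6) also holds for the empirical distribution, so it suffices to approximate $n\,\mathbb E\varphi_\omega$ uniformly. The function $\varphi_\omega$ takes values in $[0,1]$. It is $3n$-Lipschitz in the maximum norm on a cube of dimension $d=n+(n+1)|\mathcal R|$. Take a grid of mesh $\varepsilon/(12n^2)$. By Hoeffding's inequality and a union bound, $T=O(n^2\varepsilon^{-2}d\log(n/\varepsilon))$ samples give error at most $\varepsilon/2$ at all grid points, with the stated probability. Moving off the grid adds at most $\varepsilon/2$. □

### 4.3. The Congestion Bound

The next lemma says that after random seeds are drawn, a typical flow path meets no heavily overloaded slice. A union bound along a path of $n$ edges would need $K$ of order $\log n/\log\log n$. Condition (5) lets us do better, because it limits how much the mixture of origins can change along a path.

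**Lemma 5.** *There is an integer $K=O(\log(\varepsilon^{-1}\log n))$, depending only on $n$ and $\varepsilon$, with the following property. Let $\sum_sx_s=k$, and take a flow satisfying (3) and (4) of value $F\ge1/2$. Draw $s_1,\dots,s_k$ independently from the distribution $x/k$, and put*

$$Z_r=\sum_{j=1}^k\nu_{s_j}(r)/x_{s_j}.$$

*Independently draw a path $P$ from $\nu/F$. Then $\Pr[Z_r>Ka_r\text{ for some }r\in P]\le2\varepsilon$.*

*Proof.* Divide $\nu$ and $a$ by $F$. Then $\nu$ is a probability distribution, and $\nu(P)\le2w(P)$ by (5).

Give every node a dummy entry edge and a dummy exit edge. Extend each path by the entry edge of its origin and the exit edge of its last node. For a node or edge $o$, let $\nu(o)$ be the probability that $P$ contains $o$. Let $\nu_s(o)$ be the probability that it contains $o$ and starts at $s$. We consider only those $o$ with $\nu(o)>0$ and those $s$ with $x_s>0$. Define the vector $\pi(o)$ by

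$$\pi_s(o)=\frac{\nu_s(o)}{x_s\nu(o)},\qquad\text{so that}\qquad\sum_sx_s\pi_s(o)=1.$$

For two such vectors put $H^2(\pi,\pi')=\sum_sx_s(\sqrt{\pi_s}-\sqrt{\pi'_s})^2$.

A path can be read forward or backward. For either direction, let $N(v)$ be the set of edges by which the reading can leave $v$, including the appropriate dummy edge. Then $M_v(r)=\nu(r)/\nu(v)$ is a probability distribution on $N(v)$, and

$$\sum_{r\in N(v)}M_v(r)\,\pi(r)=\pi(v).\tag{7}$$

*Step 1: $\nu$ is close to a Markov chain.* Put $M(P)=\prod_{r\in P}\nu(r)\big/\prod_{v\in P}\nu(v)$. In either direction, this is the probability of $P$ under the chain that starts with a dummy edge $r$ with probability $\nu(r)$ and leaves each node $v$ according to $M_v$.

Compare it with the following backward chain $M'$. It starts at a uniform node. At each node it takes the entering slice $r$ with probability $(1-1/n)w_r$, and the entry edge with probability $1/n$. By (1), these probabilities sum to at most one. Gibbs' inequality, applied at the start and at each node, gives $\mathbb E\ln M(P)\ge\mathbb E\ln M'(P)$. Also,

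$$M'(P)\ge\frac{w(P)}{\mathrm en^2}\ge\frac{\nu(P)}{2\mathrm en^2}.$$

The origin $s$ of $P$ has entropy at most $\ln n$. Hence

$$\mathbb E\ln\frac{\nu(P\mid s)}{M(P)}\le D:=\ln(2\mathrm en^3).$$

Now fix a direction. Reveal the origin, and then read $P$ one edge at a time. At the step that leaves $v$, let $q$ be the conditional law of the next edge given everything revealed so far. The quantity $h^2(q,M_v)=\sum_r(\sqrt{q(r)}-\sqrt{M_v(r)})^2$ is at most the relative entropy of $q$ with respect to $M_v$. The chain rule for relative entropy therefore gives

$$\mathbb E\sum_{\text{steps}}h^2(q,M_v)\le D.\tag{8}$$

Given that $P$ starts at $s$ and visits $v$, the mean of $q$ at $v$ is $r\mapsto\nu_s(r)/\nu_s(v)$. By (8) and the convexity of $h^2$,

$$\sum_v\sum_{r\in N(v)}\nu(r)H^2(\pi(r),\pi(v))=\sum_{s,v}\nu_s(v)\,h^2\Big(\frac{\nu_s(\cdot)}{\nu_s(v)},M_v\Big)\le D.\tag{9}$$

The equality holds because both sides equal $\sum_{s,v,r}\big(\sqrt{\nu_s(r)}-\sqrt{\nu_s(v)M_v(r)}\big)^2$.

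*Step 2: a smooth test for overload.* Fix a scale $\beta\ge1$, and let

$$b(t)=2-\frac1{1+t},\qquad\Psi(\pi)=\prod_{j=1}^kb(\pi_{s_j}/\beta).$$

For fixed $\pi,\pi'$, write $H=H(\pi,\pi')$. We claim that, in expectation over the draws and with $C=17\mathrm e^6$,

$$\begin{gathered}\mathbb E\Psi(\pi)\le\mathrm e,\qquad\mathbb E\big(\Psi(\pi')-\Psi(\pi)\big)^2\le CH^2,\\ \mathbb E\big|\Psi(\pi')-\Psi(\pi)-\nabla\Psi(\pi)\cdot(\pi'-\pi)\big|\le CH^2.\end{gathered}\tag{10}$$

The first bound follows from $b(t)\le1+t$ and $\mathbb E\pi_{s_j}=1/k$. For the other two, note that for $t,u\ge0$,

$$b(u)-b(t)=\frac{u-t}{(1+t)(1+u)},\qquad b(u)-b(t)-b'(t)(u-t)=-\frac{(u-t)^2}{(1+t)^2(1+u)}.$$

Since $(\sqrt t+\sqrt u)^2\le(1+t)(1+u)$, the square of the first expression and the absolute value of the second are both at most $(\sqrt u-\sqrt t)^2$.

Let $\delta_j=b(\pi'_{s_j}/\beta)-b(\pi_{s_j}/\beta)$, and let $\bar b_j\in[1,2]$ be the larger of these two values of $b$. Then

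$$\mathbb E\delta_j^2\le\frac{H^2}k,\qquad\mathbb E|\delta_j|\le\frac1k\sum_sx_s|\pi'_s-\pi_s|\le\frac{2H}k,\qquad\mathbb E\bar b_j^2\le1+\frac6k.$$

The middle bound uses Cauchy–Schwarz, and the last uses $\bar b_j^2\le1+3(\bar b_j-1)$.

We have $|\Psi(\pi')-\Psi(\pi)|\le\sum_j|\delta_j|\prod_{l\ne j}\bar b_l$. Squaring and using independence bounds the second moment by $\mathrm e^6(H^2+16H^2)$.

Next, expand the product to first order in the $\delta_j$. By Taylor's formula the error is at most $\sum_{i<j}|\delta_i\delta_j|\prod_{l\ne i,j}\bar b_l$, which has mean at most $2\mathrm e^6H^2$. Replacing each $\delta_j$ by its linearization adds an error of mean at most $\mathrm e^6H^2$. This proves (10).

*Step 3: a maximal inequality.* Put $\psi(o)=\Psi(\pi(o))$. We show that

$$\mathbb E\max_{r\in P}\psi(r)=O(\log n).\tag{11}$$

The argument adapts the forward-backward martingale decomposition of Lyons & Zheng (1988); see also Naor et al. (2006).

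Fix the draws and a direction. At a step that leaves $v$ along $r$, let $\Delta=\psi(r)-\psi(v)$. Define

$$Q=\sum_v\nu(v)\,\mathbb E_{M_v}\Delta^2,\qquad W=\sum_v\nu(v)\,|\mathbb E_{M_v}\Delta|.$$

The gradient term in (10) averages to zero under $M_v$, by (7). So (9) and (10) show that $Q$ and $W$ each have mean at most $CD$ over the draws.

Both $\sum_{\text{steps}}\mathbb E_q\Delta^2$ and $\sum_{\text{steps}}\mathbb E_{M_v}\Delta^2$ have expectation $Q$ over $P$. The partial sums of $\Delta-\mathbb E_q\Delta$ thus form a martingale with final second moment at most $Q$. By Doob's inequality, its largest absolute value has mean at most $2\sqrt Q$. For the drift, Cauchy–Schwarz gives

$$\begin{aligned}|\mathbb E_q\Delta|&\le|\mathbb E_{M_v}\Delta|+h(q,M_v)\sqrt{2\mathbb E_q\Delta^2+2\mathbb E_{M_v}\Delta^2}\\&\le|\mathbb E_{M_v}\Delta|+\tfrac12h^2(q,M_v)+\mathbb E_q\Delta^2+\mathbb E_{M_v}\Delta^2.\end{aligned}$$

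By (8), the largest absolute partial sum of the $\Delta$ has mean at most $2\sqrt Q+W+D/2+2Q$. Averaged over the draws, this is $O(D)$, in both directions.

Write the extended path as $r_0,v_0,r_1,\dots,v_l,r_{l+1}$. Then

$$\psi(r_j)=\psi(r_0)+\sum_{i<j}\big(\psi(r_{i+1})-\psi(v_i)\big)-\sum_{i<j}\big(\psi(r_i)-\psi(v_i)\big).$$

The first sum is a forward partial sum. The second is a difference of two backward partial sums. Since $P$ is independent of the draws, $\mathbb E\psi(r_0)\le\mathrm e$. This proves (11).

*Step 4: from the test to the load.* Slices of infinite capacity are never overloaded. For the others, let $u_r=a_r/\nu(r)\ge1$. If $u_r>n/\varepsilon$, then $\mathbb EZ_r=\nu(r)$ and Markov's inequality give $\Pr[Z_r>Ka_r]\le\varepsilon/n$. Such slices of $P$ contribute at most $\varepsilon$ in total.

Otherwise, take the power of two $\beta\in[u_r,2u_r)$. By (4), each $\pi_{s_j}(r)/\beta$ is at most $1$. If $Z_r>Ka_r$, these numbers sum to more than $K/2$. Since $b(t)\ge(3/2)^t$ on $[0,1]$, it follows that $\psi(r)>(3/2)^{K/2}$ at scale $\beta$.

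Only $O(\log(n/\varepsilon))$ scales occur. By (11) and Markov's inequality, this case has probability

$$O\big(\log n\,\log(n/\varepsilon)\big)\,(3/2)^{-K/2},$$

which is at most $\varepsilon$ for a suitable $K=O(\log(\varepsilon^{-1}\log n))$. □

### 4.4. Rounding the Seeds

**Lemma 6.** *Suppose $\sum_sx_s=k$ and $\Phi_a(x)\ge1/2$. Let $S$ be any $k$-set containing the draws of Lemma 5. Then*

$$\mathbb E\,\Phi_{(K+1)a}(S)\ge(1-1/\mathrm e-2\varepsilon)\,\Phi_a(x).$$

*Proof.* Take an optimal flow $f$ for $x$, and put $y_{\omega j}=\sum_{P\text{ from }s_j}f_{\omega P}/x_{s_j}\in[0,1]$. In scenario $\omega$, let draw $j$ send the amount

$$\frac{f_{\omega P}}{x_{s_j}}\prod_{l<j}(1-y_{\omega l})$$

along each path $P$ from $s_j$. The total sent is $1-\prod_j(1-y_{\omega j})\le1$, so (3) holds for $\mathbf 1_S$. With $f_\omega=\sum_Pf_{\omega P}\le1$, this total has mean $1-(1-f_\omega/k)^k\ge(1-1/\mathrm e)f_\omega$. The load on $r$ is at most $Z_r$.

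Cancel the flow of draw $j$ on $P$ if some $r\in P$ has $\sum_{l\ne j}\nu_{s_l}(r)/x_{s_l}>Ka_r$. One draw contributes at most $a_r$ to $Z_r$. So every slice that still carries flow has load at most $(K+1)a_r$.

The other draws are independent of $s_j$. Hence the expected cancelled value is at most

$$\sum_{j=1}^k\sum_s\frac{x_s}k\sum_{P\text{ from }s}\frac{\nu(P)}{x_s}\Pr[\exists r\in P:Z_r>Ka_r],$$

which is at most $2\varepsilon\,\Phi_a(x)$ by Lemma 5. □

**Algorithm 1** LP Rounding for Robust IM

1. **Input:** graph, weights, costs, $B$, $k$, $\varepsilon$.
2. Form the slices and sample $T$ scenarios.
3. **For** each $\tau\in\{1,2,4,\dots\}$ with $\tau<2n$:
   - Set $a=\kappa\tau p/B$. Find $x\in[0,1]^V$ with $\sum_sx_s=k$ that maximizes $\tilde\Phi_a(x)$.
   - Repeat $\lceil2n\varepsilon^{-1}\ln(2n)\rceil$ times: draw $k$ nodes independently from $x/k$, extend them to a $k$-set $S$, and give $S$ the score $\tilde\Phi_{(K+1)a}(S)-\varepsilon\tau$.
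4. **Return:** the set with the highest score.

*Proof of Theorem 2.* Constraints (3) and (4) are jointly linear in $x$ and $f$. In each sampled scenario, the paths from one origin can be represented by an ordinary edge flow, since removing cycles only lowers loads. So all the programs have polynomial size.

Assume the event of Lemma 4, and let $\alpha=4(K+1)\kappa/\varepsilon$.

First, every score certifies robustness. Take a candidate $S$ with parameter $\tau$, and put $\lambda=(K+1)\kappa\tau/B$. If $c(z)\le B/\alpha$, then $4\lambda c(z)\le\varepsilon\tau$. By Lemmas 3 and 4,

$$RI_{B/\alpha}(S)\ge g_{4\lambda}(S)-\varepsilon\tau\ge\mathrm{score}(S)-2\varepsilon.\tag{12}$$

Second, some score is large. Let $S^*$ attain $OPT=OPT_B$, and consider the iteration with $OPT\le\tau<2\,OPT$. Every $z$ has either $\sigma(S^*,z)\ge OPT$ or $c(z)>B$. Thus $g_{\tau/B}(S^*)\ge OPT$. Lemmas 3 and 4, with $OPT\ge1$, give

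$$\Phi_a(x)\ge\Phi_a(S^*)-2\varepsilon\ge(1-4\varepsilon)\,OPT\ge1/2.$$

Apply Lemma 6 to this $x$ and the true scenario distribution. It gives $\mathbb E\,\Phi_{(K+1)a}(S)\ge(1-1/\mathrm e-6\varepsilon)\,OPT$.

A random variable in $[0,n]$ is at least its mean minus $\varepsilon$ with probability at least $\varepsilon/(2n)$. So, except with probability $1/(2n)$, some repetition has score at least $(1-1/\mathrm e-10\varepsilon)\,OPT$. By (12), the output satisfies $RI_{B/\alpha}(S)\ge(1-1/\mathrm e-12\varepsilon)\,OPT$. Running the algorithm with $\varepsilon/12$ proves the theorem. □

## 5. Regularized Formulation: Greedy Algorithm

A minimum of submodular functions need not be submodular. Known exceptions include minimum cuts as functions of the source set (see Gupta et al., 2014) and influence under adversarial correlations (L. Chen et al., 2020). We prove another.

Call the costs *convex on the log scale* if each $h_e(y)=c_e(\mathrm e^{-y})$ is finite, continuous and convex on a given bounded interval $[0,Y_e]$, and infinite beyond it. For the algorithmic statements we assume that $h_e$ can be computed to any given precision in polynomial time.

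The Euclidean cost restricted to $z_e\ge1/2$ qualifies, since $(1-\mathrm e^{-y})^2$ is convex on $[0,\ln2]$. For a ball of radius $R\le\min_ew_e/2$, this restriction does not change $RI_B$.

**Theorem 3.** *Consider LTM on an acyclic graph, with costs convex on the log scale. For every $\lambda>0$, the function $g_\lambda$ is monotone and submodular, and $g_\lambda(\emptyset)=0$. Consequently, deterministic polynomial-time algorithms achieve ratio $1-1/\mathrm e-\varepsilon$ for $\max_{|S|=k}g_\lambda(S)$ with the same $\lambda$, and for $OPT_B$ with slack $O(1/\varepsilon)$.*

*Proof of Theorem 3.* Absorb $\lambda$ into the $h_e$, and extend them by $\infty$ to $y<0$. Let $F(x,y)$ be the expected influence when $z_e=\mathrm e^{-y_e}$ and each node $v$ is a seed independently with probability $x_v$. Consider the recursions

$$\begin{aligned}A_v&=x_v+(1-x_v)I_v,&I_v&=\sum_{e=(u,v)}w_ez_eA_u,\\ \Gamma_u&=(1-x_u)O_u,&O_u&=1+\sum_{e=(u,v)}w_ez_e\Gamma_v.\end{aligned}\tag{13}$$

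Since $G$ is acyclic, they have a unique solution, and $A_v$ is the probability that $v$ is activated. Thus $F=\sum_vA_v$, and the chain rule gives

$$\frac{\partial F}{\partial x_v}=(1-I_v)O_v,\qquad\frac{\partial F}{\partial y_e}=-w_ez_eA_u\Gamma_v\quad\text{for }e=(u,v).$$

The function $F(x,\cdot)$ is a nonnegative combination of terms $\exp(-\sum_{e\in P}y_e)$, so it is convex. Comparing first-order conditions, $y$ minimizes $F(x,y)+\sum_eh_e(y_e)$ whenever each $y_e$ minimizes $t\mapsto\xi_e\mathrm e^{-t}+h_e(t)$, where $\xi_e=w_eA_u\Gamma_v$.

For each $\xi\ge0$, choose a minimizer $t$ of $\xi\mathrm e^{-t}+h_e(t)$ and put $\zeta_e(\xi)=\mathrm e^{-t}$. Let $\xi<\xi'$ have minimizers $t$ and $t'$. Adding the two optimality inequalities gives $t\le t'$. Moreover $\xi\mathrm e^{-t}\le\xi'\mathrm e^{-t'}$. This is clear if $t=t'$, and otherwise the two sides are subgradients of $h_e$ at $t<t'$. So $\zeta_e(\xi)$ is nonincreasing and $\xi\zeta_e(\xi)$ is nondecreasing.

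Substitute $z_e=\zeta_e(w_eA_u\Gamma_v)$ in (13). Then $z_eA_u$ is nondecreasing in $A_u$ and nonincreasing in $\Gamma_v$. Likewise $z_e\Gamma_v$ is nondecreasing in $\Gamma_v$ and nonincreasing in $A_u$.

Define $U_u=1+\sum_{e=(u,v)}w_eU_v$. On the box $0\le A\le1$, $0\le\Gamma\le U$, use the order

$$(A,\Gamma)\preceq(A',\Gamma')\iff A\le A'\text{ and }\Gamma\ge\Gamma'.$$

In this order $I_v$ is nondecreasing and $O_v$ is nonincreasing. Also $I_v\le1$, by (1). The right sides of (13) therefore define an order-preserving map of the box to itself, and this map is nondecreasing in $x$. By Tarski's theorem (1955), it has a least fixed point, which is nondecreasing in $x$.

At this fixed point, (13) holds and every edge meets its optimality condition. So it yields an optimal adversary $y(x)$. Furthermore,

$$D_v(x):=\frac{\partial F}{\partial x_v}(x,y(x))=(1-I_v)O_v$$

is nonnegative and nonincreasing in $x$.

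Since $F$ is affine in $x_v$, the function $\min_y\big(F(x,y)+\sum_eh_e(y_e)\big)$ is concave and Lipschitz in $x_v$, with supergradient $D_v(x)$. Hence, for $v\notin S$,

$$g_\lambda(S\cup\{v\})-g_\lambda(S)=\int_0^1D_v(\mathbf 1_S+t\mathbf 1_{\{v\}})\,dt.$$

This is nonnegative and nonincreasing in $S$, which proves monotonicity and submodularity. Taking $z=\mathbf 1$ gives $g_\lambda(\emptyset)=0$.

Each value $g_\lambda(S)$ is a convex minimum over a box, so the ellipsoid method computes it to additive error $\varepsilon/(2k)$ in polynomial time. With these values, the greedy algorithm of Nemhauser et al. (1978) loses at most an additional $\varepsilon$. The optimum is at least $1$, which gives the first ratio.

For the second, run greedy with $\lambda=\tau/B$ for each $\tau\in\{1,2,4,\dots\}$ below $2n$. Keep the set with the largest computed value of $g_\lambda(S)-\varepsilon\tau$. We always have $RI_{\varepsilon B}(S)\ge g_\lambda(S)-\varepsilon\tau$. When $OPT_B\le\tau<2\,OPT_B$, we have $\max_{|S|=k}g_\lambda(S)\ge OPT_B$, as in the proof of Theorem 2. The output thus has $RI_{\varepsilon B}(S)\ge(1-1/\mathrm e-4\varepsilon)\,OPT_B$, and we rescale $\varepsilon$. □

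## 6. Future Work

Theorems 1 and 2 leave a gap between constant slack and slack $O(\log n\log\log n)$. Algorithm 1 solves large linear programs and has not been implemented, so a faster version would be valuable. Our proofs do not cover ICM without (1), deterministic thresholds, or ellipsoids with a non-diagonal covariance matrix.

## 7. Conclusion

For LTM, and for ICM with entering weights summing to at most one, the classical ratio $1-1/\mathrm e-\varepsilon$ extends to every separable budget on edge errors, with no extra seeds. The price is a near-logarithmic slack in the budget, which under UGC cannot be reduced to a constant. For LTM on acyclic graphs with costs convex on the log scale, the regularized robust objective is itself submodular, and greedy selection suffices.

## References

Babay, A., Dinitz, M., Srinivasan, A., Tsepenekas, L., and Vullikanti, A. Controlling epidemic spread using probabilistic diffusion models on networks. In *AISTATS*, 2022. arXiv:2202.08296.

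Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H., and Skutella, M. Length-bounded cuts and flows. *ACM Transactions on Algorithms*, 7(1), 2010.

Chen, L., Padmanabhan, D., Lim, C. C., and Natarajan, K. Correlation robust influence maximization. In *NeurIPS*, 2020.

Chen, R., Lucier, B., Singer, Y., and Syrgkanis, V. Robust optimization for non-convex objectives. In *NIPS*, 2017.

Chen, W., Lin, T., Tan, Z., Zhao, M., and Zhou, X. Robust influence maximization. In *KDD*, 2016.

Feige, U., Jain, K., Mahdian, M., and Mirrokni, V. Robust combinatorial optimization with exponential scenarios. In *IPCO*, 2007.

Gupta, A., Nagarajan, V., and Ravi, R. Thresholded covering algorithms for robust and max-min optimization. *Mathematical Programming*, 146, 2014. arXiv:0912.1045.

He, X. and Kempe, D. Robust influence maximization. In *KDD*, 2016.

Kalimeris, D., Kaplun, G., and Singer, Y. Robust influence maximization for hyperparametric models. In *ICML*, 2019.

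Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

Lee, E. Improved hardness for cut, interdiction, and firefighter problems. In *ICALP*, 2017. arXiv:1607.05133.

Lyons, T. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

Nannicini, G., Sartor, G., Traversi, E., and Wolfler Calvo, R. An exact algorithm for robust influence maximization. *Mathematical Programming*, 183, 2020.

Naor, A., Peres, Y., Schramm, O., and Sheffield, S. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134(1), 2006.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

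Raghavan, P. and Thompson, C. D. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 1987.

Staib, M. and Jegelka, S. Robust budget allocation via continuous submodular functions. In *ICML*, 2017.

Tarski, A. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5(2), 1955.

Yan, Y. Evaluate the robustness of influence maximization against edge uncertainty. EE447 project, Shanghai Jiao Tong University, 2020.
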